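\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Optimal Error Bounds for Dynamic Transfer Learning via Task Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic transfer learning predicts on the newest member of an evolving sequence of source and target tasks. The error bound of Wu and He charges the largest change between adjacent tasks once per time stamp, and it needs labels from the historical target tasks. We replace it by a bound in which each input routes its own share of the target distribution through the tasks to wherever labels are available. The cost of the best routing equals the minimax excess error over classes of VC dimension $V$, up to universal constants. This holds for \emph{every} sequence of atomless marginals, every allocation of labels, all bounds on the changes of the labeling function, and every graph of related tasks. We then determine the price of not knowing these changes. Given the marginals of $N$ source and $N+1$ target tasks, a learner can adapt to the size of the largest change at an iterated-logarithm cost. Adapting also to where the changes occur costs a factor $1+(N/V)^{1/4}$ at constant confidence. This factor is necessary, and it is sufficient up to logarithms.
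\end{abstract}

\section{Introduction}
Transfer learning uses labeled data from one task to predict on another, and its guarantees depend on how much the two tasks differ \cite{bendavid}. Often both tasks move. A camera sees different scenes in different seasons, and the correct label of a scene may also change. A scene that disappears for a while can return with a new label. An old sample can therefore be reliable on one part of the input space and misleading on another.

Wu and He \cite{wuhe} studied source tasks $\cD^s_1,\dots,\cD^s_N$ and target tasks $\cD^t_1,\dots,\cD^t_{N+1}$. Their main theorem has the form
\begin{equation}\label{eq:old}
\epsilon^t_{N+1}(h)\le\frac1{2N}\sum_{j=1}^N\big(\hat\epsilon^s_j(h)+\hat\epsilon^t_j(h)\big)+O(N)(\tilde d+\tilde\lambda)+\text{sampling terms}.
\end{equation}
Here $\tilde d$ is the largest $L^1$-divergence between adjacent marginals and $\tilde\lambda$ is the largest difference between adjacent labeling functions. The bound is vacuous once $N\tilde d$ is large, and it cannot be evaluated when the target tasks are unlabeled. Weighting the tasks unequally gives better bounds \cite{long,mohri,mazzetto}. These are optimal against the worst sequence of distributions, but they treat all examples of a task alike.

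We ask for the best guarantee on each given sequence of marginals. We call the change of the labeling function between adjacent tasks its \emph{drift}. Our contributions are the following.
\begin{itemize}
\item We prove an error bound for every \emph{flow} on the graph of tasks (Theorem~\ref{thm:bound}). One flow gives \eqref{eq:old}, with two constants corrected. Others are polynomially better than task weighting and ordinary importance weighting.
\item We show that the best flow is minimax optimal for every choice of atomless marginals, sample sizes and drift bounds (Theorem~\ref{thm:opt}). This includes unlabeled target tasks and the exact drift condition of \cite{wuhe}.
\item We give a learner that needs no information about the drift (Theorem~\ref{thm:adapt}). It loses a factor of about $1+(N/V)^{1/4}$ to a learner that knows every drift, and we prove this loss unavoidable (Theorem~\ref{thm:price}).
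\end{itemize}
The inequality of Theorem~\ref{thm:bound} needs only independent examples and a bounded loss. Choosing the best flow uses the marginals, so our optimality results describe the regime of plentiful unlabeled data.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} states the bounds and describes the learners. Section~\ref{sec:cases} gives examples, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Transfer Learning}
Bound \eqref{eq:old} extends the two-task bound of Ben-David et al.\ \cite{bendavid}. Wang et al.\ \cite{evolunet} give a Wasserstein variant for graph data, again with a term linear in $N$. Importance weighting under a fixed labeling function is analyzed in \cite{cortes}. Input-dependent combinations of several samplers go back to \cite{veach}, truncated weights are studied in \cite{ionides}, and time-dependent density ratios are used in \cite{fakoor}. Our weights also depend on the tasks lying \emph{between} an example and the target, because these determine how far its label can have moved.

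\subsection{Learning under Drift}
With one example and total variation drift $\Delta$ per step, the worst-case agnostic rate is $(V\Delta)^{1/3}$ \cite{barve,long}. Mohri and Mu\~noz Medina \cite{mohri} replace total variation by a discrepancy. Adaptive windows are given in \cite{hanneke} for drifting concepts and by Mazzetto and Upfal \cite{mazzetto} in the agnostic case, the latter at an iterated-logarithm cost. Brock and Nagler \cite{brock} refine the drift term for regression with weights on time stamps. Such class-dependent measures can be small for a particular class and labeling. Our guarantees instead use the marginals, the drifts and the VC dimension, and are optimal in those terms. Against this finer benchmark the price of adaptation becomes polynomial.

\subsection{Minimax Estimation}
The duality behind Theorem~\ref{thm:opt} follows the theory of linear functionals on convex sets \cite{donoho,juditsky}. Theorem~\ref{thm:price} embeds the sparse prior used for nonconvex parameter sets in \cite{cailow,collier}. Selecting the simplest explanation compatible with tests at all scales is in the tradition of Lepski \cite{lepski}. Lemma~\ref{lem:committee} is a form of the stable committee theorem of Jiang, Munagala and Wang \cite{jiang}, and its proof follows their approach. Our additions are the flow characterization and the construction in Lemma~\ref{lem:tests}, which yields the fourth root.

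\section{Problem Setting}\label{sec:setting}
List the tasks in the order
\[
\cD^t_{N+1},\ \cD^t_N,\dots,\cD^t_1,\ \cD^s_1,\dots,\cD^s_N
\]
and number them $0,\dots,n$, where $n=2N$. The pairs compared in \cite{wuhe} are the edges $(j-1,j)$, which we index by $j$. We call this graph the \emph{chain}. Theorems~\ref{thm:bound} and~\ref{thm:opt} allow any finite graph with arbitrarily oriented edges. For example, one may also join $\cD^s_j$ to $\cD^t_j$. Task $0$ is always the newest target.

Task $v$ has marginal density $p_v$ with respect to a common $\sigma$-finite measure, which we omit from integrals. As in \cite{bendavid}, labels are binary and the labeling function is $f_v(x)=\Pr(y=1\mid x)\in[0,1]$. We observe $m_v\ge0$ labeled examples $(x_{iv},y_{iv})$ from task $v$, all independent. We assume $m_0=0$ and $\tilde m=\sum_vm_v\ge1$.

A nonnegative $\mu$-admissible loss that vanishes on correct predictions takes values in $[0,\mu]$. We use only this boundedness and scale the loss $\cL$ so that $\mu=1$. The expected and empirical errors on task $v$ are $\epsilon_v$ and $\hat\epsilon_v$. The \emph{excess error} of a predictor $\hat h$ is $\epsilon_0(\hat h)-\inf_{h\in\cH}\epsilon_0(h)$. We make the usual measurability assumptions on $\cH$. The letters $C,c$ denote positive universal constants, and $\wedge$ denotes the pointwise minimum.

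\begin{definition}[Drift]
The overlap of an edge $e=(u,v)$ is $c_e=p_u\wedge p_v$, and its drift is $\int c_e|f_u-f_v|$. The labeling functions obey the budgets $\lambda=(\lambda_e)$ if each edge $e$ has drift at most $\lambda_e$.
\end{definition}
The drift is at most the quantity used in \cite{wuhe},
\[
\lambda_*(u,v)=\min\Big\{\int p_u|f_u-f_v|,\ \int p_v|f_u-f_v|\Big\}.
\]
Thus the budgets $\lambda_e=\tilde\lambda$ are always valid on the chain.

\section{The Proposed Framework}\label{sec:main}
We first treat known budgets and then remove this knowledge.

\subsection{Error Bounds}
\begin{definition}[Flow]
A flow consists of a real function $A_e$ for each edge and a real weight function $w_v$ for each task, such that
\[
\theta_e=\inf\{t\ge0:|A_e|\le tc_e\text{ a.e.}\}\qquad\text{and}\qquad\sigma(w)^2=\sum_vm_v\int p_vw_v^2
\]
are finite. We call $\theta_e$ the congestion of $e$. The residual at task $v$ is
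\[
r_v=p_0\one[v=0]+\sum_{e\text{ into }v}A_e-\sum_{e\text{ out of }v}A_e-m_vw_vp_v .
\]
\end{definition}
At input $x$, mass $p_0(x)$ enters at task $0$. An amount $A_e(x)$ crosses edge $e$, and the labels of task $v$ absorb $m_vw_v(x)p_v(x)$. The residual records what is unaccounted for. With independent uniform signs $\xi_{iv}$, define
\[
\hat\epsilon_w(h)=\sum_{v,i}w_v(x_{iv})\cL(h(x_{iv}),y_{iv}),\qquad
\Re_w=2\E\sup_{h\in\cH}\sum_{v,i}\xi_{iv}w_v(x_{iv})\cL(h(x_{iv}),y_{iv}).
\]

\begin{theorem}\label{thm:bound}
Suppose that the labeling functions obey $\lambda$, and fix a flow with $|w_v|\le b$ for all $v$. With probability at least $1-\delta$, every $h\in\cH$ satisfies
\[
\epsilon_0(h)\le\hat\epsilon_w(h)+\sum_v\int(r_v)_++\sum_e\theta_e\lambda_e+\Re_w+\sigma(w)\sqrt{2\log\tfrac1\delta}+b\log\tfrac1\delta .
\]
\end{theorem}

Constant weight functions give bounds of the familiar kind. Let $d_j=\int|p_{j-1}-p_j|$, and let $\Re_j$ be the Rademacher complexity of the loss class on task $j$, normalized by $2/m_j$ as in \cite{wuhe}.

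\begin{corollary}\label{cor:task}
On the chain, fix probabilities $\alpha_1,\dots,\alpha_n$ supported on labeled tasks. Put $\vartheta_j=\sum_{i\ge j}\alpha_i$, $\sigma^2=\sum_j\alpha_j^2/m_j$ and $b=\max_j\alpha_j/m_j$, with $0/0=0$. With probability at least $1-\delta$, every $h\in\cH$ satisfies
\[
\epsilon_0(h)\le\sum_j\alpha_j\big(\hat\epsilon_j(h)+\Re_j\big)+\sum_j\vartheta_j\Big(\frac{d_j}2+\lambda_j\Big)+\sigma\sqrt{2\log\tfrac1\delta}+b\log\tfrac1\delta .
\]
\end{corollary}
Taking $\alpha_j=1/(2N)$ gives \eqref{eq:old} with middle term $\frac{2N+1}4\tilde d+\frac{2N+1}2\tilde\lambda$. The statement in \cite{wuhe} has $\frac{N+2}2(\tilde d+\tilde\lambda)$ and an extra factor $1/N$ in the confidence term. Appendix~\ref{app:discussion} shows that neither that coefficient of $\tilde\lambda$ nor the extra factor is valid in general.

From now on the loss is the zero-one loss and $\cH$ is a binary class of VC dimension at most $V$, where $V\ge1$. For $k\ge1$ define
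\begin{equation}\label{eq:psi}
\Psi_k(\lambda)=\inf_{\text{flows}}\Big\{\sum_v\int|r_v|+\sum_e\theta_e\lambda_e+\sqrt k\,\sigma(w)\Big\}.
\end{equation}
The expression in braces is the \emph{cost} of the flow. It is convex and involves no labels.

\begin{theorem}\label{thm:opt}
Fix any graph, marginals, sample sizes and budgets. Let $0<\delta\le1/10$ and $k=V+\log(1/\delta)$.
\begin{enumerate}
\item[(a)] For every $\cH$, a weighted empirical error minimizer has excess error at most $C\Psi_k(\lambda)$ with probability at least $1-\delta$, under all labeling functions obeying $\lambda$.
\item[(b)] If the marginals are atomless, there is a class of VC dimension $V$ with the following property. For every learner, some labeling functions obeying $\lambda$ force excess error at least $\Psi_k(\lambda)/64$ with probability greater than $\delta$. The learner may be randomized and improper, and may know the marginals and budgets.
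\item[(c)] On the chain with all $\lambda_j=\tilde\lambda$, part (b) remains true when the labeling functions must satisfy $\lambda_*(j-1,j)\le\tilde\lambda$ for all $j$.
\end{enumerate}
\end{theorem}
The constants do not depend on the number of tasks. On the chain, the flows of Corollary~\ref{cor:task} give
\[
\Psi_k(\lambda)\le\min_{J\le n}\Big\{\sum_{j\le J}(d_j+\lambda_j)+\sqrt{\frac k{m_1+\dots+m_J}}\Big\},
\]
so the classical window bounds for $L^1$ drift follow from part (a).

\subsection{Learning with Unknown Drift}
Now consider the chain, and let $\lambda_j$ be the \emph{actual} drift of edge $j$. Write $\lambda_{\max}=\max_j\lambda_j\le\tilde\lambda$, and let $\one$ be the all-ones vector.

\begin{theorem}\label{thm:adapt}
Let $0<\delta<1$, $\Lambda=\log(4N\tilde m)$ and $k'=V+\log(\Lambda/\delta)$. There is a learner that is given $\cH$, $\delta$ and the marginals, but no information on the drift, whose excess error is at most
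\[
C\min\Big\{\Psi_{k'}(\lambda_{\max}\one),\ \Big(1+\Big(\frac{N\Lambda}{k'}\Big)^{1/4}\Big)\Psi_{k'}(\lambda)\Big\}
\]
with probability at least $1-\delta$, under all labeling functions. On the same event, it estimates $\epsilon_0(h)$ to this accuracy for all $h\in\cH$.
\end{theorem}
Note that $\Psi_{k'}\le\sqrt{k'/k}\,\Psi_k$. The first term therefore attains the optimum of Theorem~\ref{thm:opt}(c) up to an iterated logarithm, without knowing $\tilde\lambda$. The second competes with a learner that knows every $\lambda_j$. It loses only a constant when $V\ge N\Lambda$. The fourth root cannot be improved.

\begin{theorem}\label{thm:price}
Let $N\ge9V$ and $k=V+\log10$. There are marginals, sample sizes and a class of VC dimension $V$, with unlabeled target tasks and $\tilde m\le N^{3/2}$, such that the following holds. For every learner that is not told the drifts, some labeling functions force excess error at least $c(N/V)^{1/4}\Psi_k(\lambda)$ with probability at least $1/7$.
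\end{theorem}

The learner of Theorem~\ref{thm:adapt} works in three stages.

\paragraph{Base flow.} At each accuracy level there may be exponentially many useful flows. On the chain, two flows can be merged by keeping the smaller remaining mass at every edge, and $\sigma^2$ at most adds under this operation. We merge $O(L)$ carefully chosen flows into a base. Every useful flow is then less congested than the base on only $O(N/L)$ edges.

\paragraph{Tests.} We estimate the weighted error of the base once. We estimate separately the change caused by each further merge. Up to logarithms, the two parts inflate the error by $\sqrt L$ and $1+\sqrt{N/(Lk')}$. Balancing them gives the fourth root.

\paragraph{Selection.} For each $h$ we find the simplest sequence of conditional losses that passes all tests, and read off its error on task $0$. We output a hypothesis that approximately minimizes this estimate.

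\section{Case Studies}\label{sec:cases}
\paragraph{Overlapping tasks.} Suppose that all densities on the chain lie in $[1/2,3/2]$. Take $w_j=p_0/(\tilde mp_j)$ and $A_j=p_0\sum_{i\ge j}m_i/\tilde m$. The residuals vanish and $\theta_j\le3$, so $\Psi_k(\tilde\lambda\one)\le6N\tilde\lambda+\sqrt{3k/\tilde m}$. This is ordinary importance weighting. It removes the term $N\tilde d$ and needs no target labels.

\paragraph{Inputs that disappear and return.} Let $N=3$, $\lambda=0$ and $a=\sqrt{k/m}\le1/2$. All tasks are uniform on $[0,1]$, except that $\cD^s_2$ is uniform on $[a,1]$. There are $m$ labels from $\cD^s_1$, at least $m/a$ from $\cD^s_3$, and no others. The two labeled tasks may disagree on $[0,a)$. Giving them weights $1-t$ and $t$ incurs a worst-case bias $ta$ and a sampling term of order at least $(1-t)\sqrt{k/m}$. The sum is at least of order $(k/m)^{1/2}$ for every $t\in[0,1]$. Ordinary importance weighting changes nothing, as both density ratios equal one. The flow that absorbs $[0,a)$ at $\cD^s_1$ and the rest at $\cD^s_3$ has no residual and $\sigma^2\le2a/m$. Hence $\Psi_k\le\sqrt2\,(k/m)^{3/4}$.

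\paragraph{Branching graphs.} Theorem~\ref{thm:adapt} does not extend to all graphs. Join task $0$ to two tasks with its marginal, each with $m$ labels. Label one by $0$ and the other by $1$, let $\cH$ consist of the two constants, and let $f_0$ be either of them. In both cases $\Psi_k\le\sqrt{k/m}$, yet the data do not reveal $f_0$.

\section{Conclusion}\label{sec:end}
The cost of the best flow characterizes dynamic transfer learning on every sequence of atomless marginals. Not knowing the size of the drift costs at most an iterated logarithm, while not knowing its location can cost a fourth root of the number of tasks. We have not addressed computation or the optimal number of unlabeled examples, and a logarithmic gap remains between Theorems~\ref{thm:adapt} and~\ref{thm:price}.

\appendix
\section{Appendices}
We use the following standard results.
\begin{itemize}
\item \emph{Bernstein's inequality for martingales.} If the differences are bounded by $B$ and their conditional variances sum to at most $\sigma^2$, their sum exceeds $\sigma\sqrt{2t}+Bt/3$ with probability at most $\exp(-t)$.
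\item \emph{Chaining for VC classes} \cite[Chapter 13]{blm}. For fixed examples and reals $a_i$,
\begin{equation}\label{eq:vc}
\E\sup_{h\in\cH}\sum_i\xi_ia_i\one[h(x_i)\ne y_i]\le C\sqrt V\,\|a\|_2.
\end{equation}
This is Dudley's bound with Haussler's covering estimate for the probability measure proportional to $(a_i^2)$.
\item \emph{The minimax theorem} \cite{fan}. Let $\phi(a,g)$ be real valued, convex in $a$ on a convex set, and continuous and affine in $g$ on a compact convex subset of a Hausdorff topological vector space. Then $\inf_a\max_g\phi=\max_g\inf_a\phi$.
\item \emph{Lyapunov's theorem.} Given finitely many finite atomless measures, there is a partition into $V$ sets that divides each measure equally.
\item \emph{Testing bounds} \cite[Chapter 2]{tsybakov}. We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and, by Cauchy--Schwarz, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The two error probabilities of any test sum to at least $1-\mathrm{TV}\ge\frac12\exp(-\mathrm{KL})$.
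\end{itemize}

\subsection{Proof of Theorem~\ref{thm:bound}}
A \emph{profile} is a family $\ell=(\ell_v)$ of measurable functions with values in $[0,1]$. For any bounded family $\ell$ and edge $e=(u,v)$, write
\[
T(\ell)=\int p_0\ell_0,\qquad\langle w,\ell\rangle=\sum_vm_v\int p_vw_v\ell_v,\qquad\lambda_e(\ell)=\int c_e|\ell_u-\ell_v|.
\]
The definition of the residuals gives
\begin{equation}\label{eq:identity}
\sum_v\int r_v\ell_v=T(\ell)-\langle w,\ell\rangle+\sum_{e=(u,v)}\int A_e(\ell_v-\ell_u).
\end{equation}
Every profile therefore satisfies
\begin{equation}\label{eq:bias}
|T(\ell)-\langle w,\ell\rangle|\le\sum_v\int|r_v|+\sum_e\theta_e\lambda_e(\ell).
\end{equation}
For an upper bound on $T(\ell)-\langle w,\ell\rangle$ alone, $|r_v|$ can be replaced by $(r_v)_+$. The profile of $h$ is
\[
\ell^h_v(x)=f_v(x)\cL(h(x),1)+(1-f_v(x))\cL(h(x),0).
\]
It has $T(\ell^h)=\epsilon_0(h)$, $\langle w,\ell^h\rangle=\E\hat\epsilon_w(h)$ and $\lambda_e(\ell^h)\le\lambda_e$.

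Let $D=\sup_h(\E\hat\epsilon_w(h)-\hat\epsilon_w(h))$. Symmetrization gives $\E D\le\Re_w$. Enumerate the examples, let $W_i$ be the weight of the $i$th, and let $\E_i$ denote conditioning on the first $i$. Define $D^{(i)}$ by deleting the $i$th summand from $\hat\epsilon_w(h)$ while keeping $\E\hat\epsilon_w(h)$ unchanged. Then $D^{(i)}$ does not depend on the $i$th example and $|D-D^{(i)}|\le|W_i|$. Hence
\[
\E_iD-\E_{i-1}D=\E_i[D-D^{(i)}]-\E_{i-1}[D-D^{(i)}]
\]
is bounded by $2b$ and has conditional variance at most $\E W_i^2$. Since $\sum_i\E W_i^2=\sigma(w)^2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
D\le\Re_w+\sigma(w)\sqrt{2\log(1/\delta)}+b\log(1/\delta).
\end{equation}
Adding the one-sided form of \eqref{eq:bias} proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:task}}
Take $w_j=\alpha_j/m_j$ and $A_j=\vartheta_jc_j$, so that $\theta_j\le\vartheta_j$. With $\vartheta_{n+1}=0$, the residuals are
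\[
r_0=\vartheta_1(p_0-c_1),\qquad r_j=\vartheta_{j+1}(p_j-c_{j+1})-\vartheta_j(p_j-c_j).
\]
Both $p_{j-1}-c_j$ and $p_j-c_j$ are nonnegative with integral $d_j/2$. Thus $\sum_j\int(r_j)_+\le\sum_j\vartheta_jd_j/2$ and $\sum_j\int|r_j|\le\sum_j\vartheta_jd_j$. Subadditivity of the supremum gives $\Re_w\le\sum_j\alpha_j\Re_j$. Now apply Theorem~\ref{thm:bound}.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{lemma}[Clipping]\label{lem:clip}
Fix real weights $w$ with $\sigma(w)<\infty$ and $\delta'\in(0,1)$. Let $\kappa=V+\log(1/\delta')$, and let $\bar w$ be $w$ clipped to $[-b,b]$, where $b=\sigma(w)/\sqrt\kappa$. With probability at least $1-\delta'$,
\[
\sup_h|\hat\epsilon_{\bar w}(h)-\langle w,\ell^h\rangle|\le C\sqrt\kappa\,\sigma(w).
\]
\end{lemma}
\begin{proof}
We may assume $\sigma(w)>0$. Since $(|t|-b)_+\le t^2/(4b)$, clipping changes $\langle w,\ell^h\rangle$ by at most $\sqrt\kappa\,\sigma(w)/4$. By \eqref{eq:vc} and Jensen's inequality, $\Re_{\bar w}\le C\sqrt V\sigma(w)$. Apply \eqref{eq:dev} to $\bar w$ and $-\bar w$, each with confidence parameter $\delta'/2$.
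\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
$\Psi_k(\lambda)$ is the maximum of $T(g)$ over profiles $g$ with $\sigma(g)^2\le k$ and $\lambda_e(g)\le\lambda_e$ for all $e$. In particular, $\tilde m^{-1/2}\le\Psi_k(\lambda)\le1$.
\end{lemma}
\begin{proof}
We have $\sum_v\int|r_v|=\max_g\sum_v\int r_vg_v$, where $g$ ranges over families with $|g_v|\le1$. This set is convex and weak-star compact, and the residuals are integrable. By the minimax theorem and \eqref{eq:identity},
\[
\Psi_k(\lambda)=\max_g\inf_{A,w}\Big\{T(g)+\sum_{e=(u,v)}\Big[\theta_e\lambda_e+\int A_e(g_v-g_u)\Big]+\big[\sqrt k\,\sigma(w)-\langle w,g\rangle\big]\Big\}.
\]
If $g$ satisfies the stated constraints, every bracket is nonnegative and the infimum is $T(g)$. Otherwise it is $-\infty$: take $A_e=-tc_e\operatorname{sign}(g_v-g_u)$ or $w=tg$, and let $t\to\infty$. Replacing $g$ by $|g|$ preserves the constraints and does not lower $T(g)$. The constant profile $\tilde m^{-1/2}$ is feasible, and $T\le1$ on all profiles.
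\end{proof}

\paragraph{Part (a).} Choose a flow of cost at most $2\Psi_k(\lambda)$. By \eqref{eq:bias} and Lemma~\ref{lem:clip}, with probability at least $1-\delta$ we have $\sup_h|\hat\epsilon_{\bar w}(h)-\epsilon_0(h)|\le C\Psi_k(\lambda)$. A minimizer of $\hat\epsilon_{\bar w}$ has excess error at most twice this.

\paragraph{Part (b).} Let $g$ be a maximizer in Lemma~\ref{lem:dual} and put $\omega=T(g)>0$. By Lyapunov's theorem, choose cells $X_1,\dots,X_V$ that divide equally the two measures with densities $p_0g_0$ and $\sum_vm_vp_vg_v^2$. For $\tau\in\{\pm1\}^V$ and $x\in X_a$, set
\[
h_\tau(x)=\one[\tau_a=1],\qquad f_v(x)=\tfrac12+\tfrac18\tau_ag_v(x).
\]
The class $\{h_\tau\}$ has VC dimension $V$, and these labeling functions obey $\lambda$. Under $\tau$, the excess error is
\[
\mathcal E_\tau=\tfrac14\int p_0g_0\one[\hat h\ne h_\tau]\in[0,\omega/4].
\]
For $0\le t\le1/4$, the divergence between Bernoulli laws with means $(1\pm t)/2$ is $t\log\frac{1+t}{1-t}\le3t^2$. So two sign vectors that differ in $q$ places give sample laws with $\mathrm{KL}\le3kq/(16V)$.

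Suppose that $V\ge\log(1/\delta)$. Neighboring sign vectors then have $\mathrm{KL}\le3/8$ and $\mathrm{TV}\le1/2$. For uniform $\tau$ and each fixed $x$, it follows that $\Pr(\hat h(x)\ne h_\tau(x))\ge1/4$. Thus $\E\mathcal E_\tau\ge\omega/16$. A variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. Hence some $\tau$ has $\Pr(\mathcal E_\tau\ge\omega/32)\ge1/7>\delta$.

Suppose that $V<\log(1/\delta)$. The vectors $\pm\one$ have $\mathrm{KL}\le\frac38\log(1/\delta)$, and $\mathcal E_{\one}+\mathcal E_{-\one}=\omega/4$ for every predictor. By the testing bound, one of them has $\Pr(\mathcal E_\tau\ge\omega/8)\ge\delta^{3/8}/4>\delta$, using $\delta\le1/10$.

\paragraph{Part (c).} Replace $g_j$ by $\min_{i\le j}g_i$. This preserves $g_0$ and increases neither $g_j$ nor $|g_{j-1}-g_j|$. So we may assume that $b_j=g_{j-1}-g_j\ge0$. Put $b'_j=b_j\one[p_{j-1}<p_j]$ and $b'_{n+1}=0$. Define two profiles by
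\[
g'_j=g_j-b'_{j+1},\qquad g''=(b'_1,0,\dots,0).
\]
Both lie between $0$ and $g$, and $T(g')+T(g'')=\Psi_k(\lambda)$. Moreover,
\[
\int p_j|g'_{j-1}-g'_j|=\int c_j(b_j-b'_j)+\int c_{j+1}b'_{j+1}\le2\tilde\lambda,\qquad\int p_0b'_1=\int c_1b_1'\le\tilde\lambda .
\]
Run the construction of part (b) with whichever profile has $T\ge\Psi_k(\lambda)/2$. The factor $1/8$ in $f_v$ ensures that $\lambda_*\le\tilde\lambda$ on every edge. The resulting lower bound is at least $\Psi_k(\lambda)/64$.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}
\begin{lemma}[After \cite{jiang}]\label{lem:committee}
Let $\cC\subset\mathbb R^n$ be finite and nonempty, and let $L\ge1$ be an integer. There is a nonempty set of at most $3L$ members of $\cC$ whose coordinatewise minimum $B$ satisfies $|\{j:\theta_j<B_j\}|\le8n/L$ for every $\theta\in\cC$.
\end{lemma}
\begin{proof}
Fix a set $J$ of coordinates and an integer $l\ge1$. If $\theta,\theta^1,\dots,\theta^l$ are independent draws from any law on $\cC$, symmetry gives $\Pr(\theta_j<\min_i\theta^i_j)\le1/(l+1)$. By the minimax theorem for finite games, there is a random $l$-tuple whose minimum $Y$ satisfies
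\[
\sum_{j\in J}\Pr(\theta_j<Y_j)\le|J|/(l+1)\qquad\text{for every fixed }\theta\in\cC.
\]
Let $t_j$ be a median of $Y_j$. Each $\theta$ has $\theta_j<t_j$ on at most $2|J|/(l+1)$ coordinates of $J$. Some realization of the tuple has $Y_j\le t_j$ on at least half of $J$. Select that tuple and retire those coordinates. On the retired coordinates, each $\theta$ is below the selected minimum at most $2|J|/(l+1)$ times.

Repeat in rounds $i=0,1,\dots$ with $l=\lfloor(2/3)^iL\rfloor$ on the at most $2^{-i}n$ remaining coordinates. When $l=0$, retire all that remain; the same count is then trivial. We select at most $3L$ vectors, and the counts sum to at most $(2n/L)\sum_i(3/4)^i=8n/L$.
\end{proof}

In the rest of this subsection, write $k$ for $k'$ and $\Psi$ for $\Psi_{k'}$. Set
\[
L=\big\lceil\sqrt{n\Lambda/k}\,\big\rceil,\qquad
\Phi(\ell)=\min\big\{\Psi(\lambda(\ell)),\ \Psi(\|\lambda(\ell)\|_\infty\one)/\sqrt L\big\}.
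\]
By Lemma~\ref{lem:dual}, $\Phi$ takes values in $[(L\tilde m)^{-1/2},1]$. A \emph{scale} is a power of $1/2$ in this interval. Since $L\le1+n\Lambda$, there are at most $C\Lambda$ scales, and each scale $\eps$ has $\log(1/\eps)\le C\Lambda$.

\begin{lemma}[Test weights]\label{lem:tests}
For every scale $\eps$ there are weights $w^\circ$ and a nonempty finite set $\mathcal W$ of weights, not depending on the labeling functions or the sample, such that:
\begin{enumerate}
\item[(i)] $\sigma(w^\circ)^2\le45L\eps^2/k$;
\item[(ii)] $\sigma(w-w^\circ)^2\le24\eps^2/k$ for all $w\in\mathcal W$, and $\log|\mathcal W|\le CkL$;
\item[(iii)] for any two profiles with $\Phi\le\eps$, some $w\in\mathcal W$ satisfies $|T(\ell)-\langle w,\ell\rangle|\le10\sqrt L\,\eps$ for both profiles $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le j\le n+1$, let $S_j(w)=\sum_{1\le i<j}m_iw_ip_i$. Interpret $\theta_{n+1}c_{n+1}$ as $0$. Summing the residuals of a flow over $0\le i<j$ gives $p_0-S_j(w)=A_j+\sum_{i<j}r_i$, with $A_{n+1}=0$. Therefore
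\begin{equation}\label{eq:telescope}
p_0-S_j(|w|)\le\theta_jc_j+\sum_i|r_i|.
\end{equation}

\emph{Step 1: envelopes.} The \emph{remaining mass} of weights $w\ge0$ is $Q_j=p_0-S_j(w)$. Its positive part $(Q_j)_+$ is the remaining mass of some weights between $0$ and $w$; we call these the \emph{truncation} of $w$.

An \emph{envelope} is a sequence $U=(U_1,\dots,U_{n+1})$ of nonnegative functions. Let $\cK(U)$ consist of the weights $w\ge0$ with $\sigma(w)<\infty$ and $0\le Q_j\le U_j$ for all $j$. This is a closed convex set in the Hilbert space with norm $\sigma$. If it is nonempty, let $w(U)$ be its element of least norm and put $F(U)=\sigma(w(U))^2$. Otherwise put $F(U)=\infty$.

Let $Q,Q'$ be the remaining masses of $w,w'$. Each decrement of $Q\wedge Q'$ lies between $0$ and the larger of the corresponding decrements of $Q$ and $Q'$. So $Q\wedge Q'$ is the remaining mass of weights bounded by $\max(w,w')$, and
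\begin{equation}\label{eq:subadd}
F(U\wedge U')\le F(U)+F(U').
\end{equation}
When the right side is finite, $w(U\wedge U')\in\cK(U)$. The projection inequality for the convex set $\cK(U)$ then gives
\begin{equation}\label{eq:proj}
\sigma\big(w(U\wedge U')-w(U)\big)^2\le F(U\wedge U')-F(U)\le F(U').
\end{equation}

Next suppose that $U_j\le\theta_jc_j+z$ for all $j\le n+1$, for some numbers $\theta_j\ge0$ and a function $z\ge0$. Given $w\in\cK(U)$, use the edge functions $A_j=(Q_j-z)_+$. Their congestions are at most $\theta_j$. The residuals are $r_0=Q_1\wedge z$ and $r_j=(Q_{j+1}\wedge z)-(Q_j\wedge z)$. As $Q$ is nonincreasing, $\sum_j|r_j|\le2z$. By \eqref{eq:bias},
\begin{equation}\label{eq:envbias}
|T(\ell)-\langle w,\ell\rangle|\le2\int z+\sum_j\theta_j\lambda_j(\ell)\qquad\text{for all }w\in\cK(U).
\end{equation}

\emph{Step 2: one envelope for equal budgets.} Let $I=\{t\in[0,1]:\Psi(t\one)\le\sqrt L\eps\}$. If $I$ is empty, put $U^*_j=p_0$, so that $F(U^*)=0$. Otherwise let $t^*=\sup I$. Since $\Psi$ is monotone and $\Psi(2t\one)\le2\Psi(t\one)$, some flow has cost at most $3\sqrt L\eps$ for the budgets $t^*\one$. With its weights $w$, put $U^*_j=(p_0-S_j(|w|))_+$. Truncation shows that
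\[
F(U^*)\le9L\eps^2/k.
\]
By \eqref{eq:telescope} and \eqref{eq:envbias}, every element of $\cK(U^*)$ has bias at most $6\sqrt L\eps$ on every profile with $\|\lambda(\ell)\|_\infty\in I$. Here bias means the left side of \eqref{eq:envbias}.

\emph{Step 3: finitely many envelopes for arbitrary budgets.} The function $\phi_j(t)=\int p_0\wedge(tc_j)$ is continuous and nondecreasing, vanishes at $0$, and is at most $1$. For each multiple of $\eps/n$ in its range, take the least $t$ attaining that value. These points form a grid $\Theta_j$ of size at most $1+n/\eps$. Every $t\ge0$ can be rounded down to $\Theta_j$ while lowering $\phi_j$ by at most $\eps/n$.

Let $\beta=\eps/k$, also viewed as a constant weight function. For $\theta\in\prod_j\Theta_j$ define
\[
U_j(\theta)=\max\{\theta_jc_j,\ (p_0-S_j(\beta))_+\},\qquad\cC=\{\theta:F(U(\theta))\le12\eps^2/k\}.
\]
We claim that for each profile with $\Psi(\lambda(\ell))\le\eps$ there is $\bar\theta\in\cC$ such that all of $\cK(U(\bar\theta))$ has bias at most $10\eps$ on $\ell$.

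Choose a flow of cost at most $2\eps$ for the budgets $\lambda(\ell)$. Round its congestions $\theta$ down to $\bar\theta$, and put $\bar w=|w|\wedge\beta$ and
\[
z=\sum_i|r_i|+\sum_im_ip_i(|w_i|-\beta)_++\sum_j\big[p_0\wedge(\theta_jc_j)-p_0\wedge(\bar\theta_jc_j)\big].
\]
The three terms have integrals at most $2\eps$, $\sigma(w)^2/(4\beta)\le\eps$ and $\eps$. From \eqref{eq:telescope} and $p_0-S_j(\bar w)\le p_0$ we obtain
\begin{equation}\label{eq:rounded}
p_0-S_j(\bar w)\le\bar\theta_jc_j+z.
\end{equation}
Since $\bar w\le\beta$, this gives $U_j(\bar\theta)\le\bar\theta_jc_j+z$. By \eqref{eq:envbias}, the bias is at most $8\eps+2\eps$.

It remains to show that $\bar\theta\in\cC$. The sequence $z\wedge S_j(\beta-\bar w)$ equals $S_j(y)$ for some weights $0\le y\le\beta-\bar w$, and $S_{n+1}(y)\le z$. Thus $S_j(\bar w+y)=(S_j(\bar w)+z)\wedge S_j(\beta)$. By \eqref{eq:rounded}, the truncation of $\bar w+y$ belongs to $\cK(U(\bar\theta))$. Using $(\bar w+y)^2\le\bar w^2+2\beta y$, we get
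\[
F(U(\bar\theta))\le\sigma(w)^2+2\beta\int z\le12\eps^2/k,
\]
which proves the claim.

\emph{Step 4: the base and its modifications.} If $\cC$ is empty, take $w^\circ=w(U^*)$ and $\mathcal W=\{w^\circ\}$. By the claim, every profile with $\Phi\le\eps$ is then covered by Step 2.

Otherwise obtain $B$ from Lemma~\ref{lem:committee}, and set
\[
U^\circ=U^*\wedge U(B),\qquad w^\circ=w(U^\circ),\qquad
\mathcal W=\{w(U^\circ\wedge U(\theta)\wedge U(\theta')):\theta,\theta'\in\cC\}.
\]
Note that $U(\theta)\wedge U(\theta')=U(\theta\wedge\theta')$. By \eqref{eq:subadd}, $F(U^\circ)\le(9L+36L)\eps^2/k$, which is (i). The norm bound in (ii) follows from \eqref{eq:subadd} and \eqref{eq:proj}. An element of $\mathcal W$ is determined by $B\wedge\theta\wedge\theta'$, which differs from $B$ in at most $16n/L$ coordinates. Hence
\[
\log|\mathcal W|\le\frac{16n}L\log\big(1+n(1+n/\eps)\big)\le\frac{Cn\Lambda}L\le CkL.
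\]
Finally, each of two profiles with $\Phi\le\eps$ is covered by Step 2 or Step 3. For a profile covered by Step 3 use its vector $\bar\theta$, and for any other use an arbitrary member of $\cC$. The resulting element of $\mathcal W$ lies in $\cK(U^*)$ and in the sets $\cK(U(\cdot))$ of both chosen vectors. This proves (iii).
\end{proof}

\paragraph{The learner.} For each scale $\eps$ and each $w$ in its set $\mathcal W$, apply Lemma~\ref{lem:clip} separately to $w^\circ$ and to $w-w^\circ$. Call the sum of the two estimates $\hat T_{\eps,w}(h)$. Divide the failure probability $\delta$ equally among the scales. Within a scale, give half to $w^\circ$ and divide the other half equally over $\mathcal W$.

The parameter $\kappa$ of Lemma~\ref{lem:clip} is then at most $Ck$ for the base and at most $CkL$ for the differences. By (i) and (ii), there is a universal $C_0$ such that, with probability at least $1-\delta$, the profile $\ell=\ell^h$ of every $h$ satisfies
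\begin{equation}\label{eq:consistent}
|\hat T_{\eps,w}(h)-\langle w,\ell\rangle|<C_0\sqrt L\,\eps\qquad\text{for every scale $\eps$ and every $w$ in its set $\mathcal W$}.
\end{equation}
Call any profile satisfying \eqref{eq:consistent} \emph{consistent with $h$}. Let $\hat\eps(h)$ be the smallest scale for which some consistent profile has $\Phi\le\hat\eps(h)$. Let $\check\epsilon(h)$ be the infimum of $T$ over those profiles, and set $\check\epsilon(h)=0$ if there are none. The learner outputs a hypothesis that minimizes $\check\epsilon$ to within $\tilde m^{-1/2}$.

\paragraph{Its error.} Let $\Phi^*=\min\{\Psi(\lambda),\Psi(\lambda_{\max}\one)/\sqrt L\}$, and choose a scale $\eps\in[\Phi^*,2\Phi^*)$. On the event above, $\ell^h$ is consistent with $h$ and $\Phi(\ell^h)\le\eps$. So $\hat\eps(h)\le\eps$. For any profile $\ell$ in the definition of $\check\epsilon(h)$, apply (iii) at scale $\eps$ to the pair $\ell,\ell^h$. Together with \eqref{eq:consistent}, this gives
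\[
|T(\ell)-\epsilon_0(h)|\le(20+2C_0)\sqrt L\,\eps .
\]
Thus $\sup_h|\check\epsilon(h)-\epsilon_0(h)|\le C\sqrt L\,\Phi^*$. The excess error obeys the same bound with a larger constant, since $\tilde m^{-1/2}\le\sqrt L\,\Phi^*$. The theorem follows from $\sqrt L\le1+(n\Lambda/k)^{1/4}$.\qed

\subsection{Proof of Theorem~\ref{thm:price}}
\paragraph{Construction.} Let $s=\lfloor\sqrt{(N-1)/(2V)}\rfloor$, so that $s\ge2$ and $s\ge\frac13\sqrt{N/V}$. Split $[0,1]$ into $K=Vs^2$ equal cells. Arrange them in $V$ groups, each consisting of $s$ blocks of $s$ cells. Let $\cH$ contain the classifiers that are constant on each group.

For $1\le i\le K$, task $N+2i$ has density $\gamma=s^{-3/2}$ on cell $i$ and a constant density, necessarily at least $1$, elsewhere. Note that $N+2K<2N$. All other tasks are uniform. Task $N+1$ has $K$ labels, task $2N$ has $Ks$ labels, and there are no others. Thus $\tilde m\le2Ks\le N^{3/2}$.

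Independently mark one uniformly random cell in each block, and give each group $a$ a uniform sign $\tau_a$. On a marked cell $i$ of group $a$, let $f_j=\frac12+\frac18\tau_a$ for $j<N+2i$. In all other cases let $f_j=\frac12$.

\paragraph{A cheap flow.} Drift occurs only on edges $N+2i$ with $i$ marked, and the drifts sum to at most $\gamma$. Send all mass to task $N+1$ and absorb the marked set there with weight $1/K$. Send the rest to task $2N$ and absorb it with weight $1/(Ks)$. The residuals vanish. All congestions are finite, and they are at most $1$ on the edges with drift. The marked set has measure $1/s$, so $\sigma^2\le2/(Vs^3)$. As $k\le4V$, every outcome of the construction satisfies
\[
\Psi_k(\lambda)\le\gamma+\sqrt8\,s^{-3/2}\le4s^{-3/2}.
\]

\paragraph{The signs cannot be learned.} The sample from task $2N$ is independent of the marks and signs. Fix a group $a$ and one of its blocks. Condition on the marked cell of that block, and on the marks and signs of all other groups. Let $P_\pm$ be the laws of the sample from task $N+1$ given $\tau_a=\pm1$. Let $P_0$ be its law when $f_{N+1}$ is replaced by $1/2$ on group $a$.

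Given the marked set $M$ of this group, one example has likelihood ratio $1+\frac14\tau_a(2y-1)\one[x\in M]$ with respect to its law under $P_0$. Two conditionally independent copies of $M$ share $Z\sim1+\mathrm{Bin}(s-1,1/s)$ cells. Therefore
\[
1+\chi^2(P_\pm,P_0)=\E\Big(1+\frac Z{16K}\Big)^K\le\E\exp(Z/16)\le\exp\Big(\frac1{16}+\exp\Big(\frac1{16}\Big)-1\Big)<\frac54 .
\]
Hence $\mathrm{TV}(P_+,P_-)\le1/2$. At each point of the conditioned cell, any learner disagrees with $\one[\tau_a=1]$ with probability at least $1/4$.

The excess error is one quarter of the measure of the marked points on which it disagrees. So it lies in $[0,1/(4s)]$, and summing over blocks shows that its mean is at least $1/(16s)$. As in the proof of Theorem~\ref{thm:opt}(b), for some marks and signs it is at least $1/(32s)$ with probability at least $1/7$. Finally, $1/(32s)\ge\sqrt s\,\Psi_k(\lambda)/128$.\qed

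\subsection{More Discussion}\label{app:discussion}
\paragraph{The constants in \cite{wuhe}.} Let $\cH=\{h\}$ with $h\equiv0$, so that the Rademacher term vanishes. On the chain, take uniform marginals on $[0,1]$ and $f_j(x)=\one[x\le1-j/(2N)]$. Then $\tilde d=0$ and $\tilde\lambda=1/(2N)$, while
\[
\epsilon_0(h)-\frac1{2N}\sum_{j=1}^{2N}\epsilon_j(h)=\frac{2N+1}2\,\tilde\lambda .
\]
For $N\ge2$ and large samples, this rules out the coefficient $(N+2)/2$. It also shows that the coefficient of $\tilde\lambda$ obtained from Corollary~\ref{cor:task} is exact. Next take identical tasks with error $1/2$ and equal sample sizes. By the central limit theorem, the confidence term $N^{-1}\sqrt{\log(1/\delta)/(2\tilde m)}$ is exceeded with probability tending to $1/2$ as $N\to\infty$.

\paragraph{Estimated marginals.} Suppose that a flow with $|w|\le b$ is designed from density estimates $\hat p_v$ that are independent of the labeled sample and satisfy $\int|\hat p_v-p_v|\le\eta$. Let $\hat c_e$ be the estimated overlaps. The same weights, with edge functions $A_ec_e/\hat c_e$ (zero where $\hat c_e=0$), form a flow for the true marginals with no larger congestions. Since $\int|\hat c_e-c_e|\le2\eta$, its total residual grows by at most $\eta(1+b\tilde m+4\sum_e\theta_e)$, and $\sigma^2$ grows by at most $\eta b^2\tilde m$. Theorem~\ref{thm:bound} therefore applies to weights computed from unlabeled data, with these corrections.

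\end{document}
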